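\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathbb{S}^2}
\newcommand{\X}{\mathcal{X}}
\newcommand{\pP}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\lr}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}

\title{\Large\bf Super-Resolution on the Unit Sphere\\
via Squared Lagrange Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of a signed atomic measure on $\St$ from its
spherical harmonic moments up to degree $N$ by total variation
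minimization. Filbir, Schr\"oder and Veselovska proved that a dual
certificate exists, so that recovery is exact, if $N\ge20$ and the atoms
are at least $19.2\pi/N\approx 60.3/N$ apart. We give a short proof of
their theorem, which works for all $N\ge1$ and needs only the separation
$28/N$. The certificate is given by one formula in terms of Lagrange
polynomials. Neither Hermite interpolation nor pointwise kernel estimates
are used.
\end{abstract}

\section{Introduction}

Data in astronomy, acoustics and medical imaging are often indexed by
directions, and hence by points of the unit sphere $\St$. A collection of
point sources is then described by a finite combination $\mu^\star$ of
Dirac measures, of which an instrument with limited resolution records
only the spherical harmonic coefficients up to some degree $N$. The
\textit{super-resolution problem} is to find $\mu^\star$ from these
coefficients.

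De Castro and Gamboa \cite{DG} and Cand\`es and Fernandez-Granda \cite{CF}
proposed to select the measure of least total variation that fits the
data. Exactness of this method is proved by means of a \textit{dual
certificate}, a polynomial of degree at most $N$ that equals the sign of
$\mu^\star$ at the atoms and has modulus below one elsewhere. On the
circle, such a polynomial was obtained in \cite{CF} by Hermite
interpolation with a localized kernel. Bendory, Dekel and Feuer \cite{BDF}
carried the construction over to $\St$, for atoms at mutual distance at
least $\nu/N$ with an unspecified constant $\nu$.

Filbir, Schr\"oder and Veselovska \cite[Theorem~4.2.1 and
Corollary~4.2.1]{FSV} showed that $\nu=19.2\pi$ is admissible for
$N\ge20$. They estimate the Jackson kernel and its derivatives up to order
three in two coordinate systems, sum these estimates over rings, and
invert a block matrix. They then bound the interpolant through its Hessian
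near the atoms and through three further cases away from them. The earlier
proofs known to us for signed measures on $\St$ under a separation of order
$1/N$ all follow this pattern. For nonnegative measures, Kunis, M\"oller
and von der Ohe \cite{KMO} found a much simpler certificate, a sum of
squares that arises from an orthogonal projection. It equals $+1$ at every
atom and so does not cover mixed signs.

In this paper we prove the theorem of \cite{FSV} with $\nu=28<9\pi$ and
for all $N\ge1$. We find Lagrange polynomials $\ell_i$ of degree less than
$N/4$ for the atoms $x_i$ such that $s=\sum_i\ell_i^2\le2$ on $\St$. For
given signs $u_i$, the certificate is then
\begin{equation}\label{eq:q}
 q(x)=\bigl(2-s(x)\bigr)\sum_{i}u_i\,\frac{1+\lr{x,x_i}}{2}\,\ell_i(x)^2,
\end{equation}
and its verification comes down to the inequality $s(2-s)\le1$.

Several of the ingredients are known. Lemma~\ref{lem:ingham} is an
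inequality of Ingham type \cite{Ing}. The idea of deriving such
inequalities from a function of small support and small Dirichlet energy
appears in the work of Baiocchi, Komornik and Loreti \cite{BKL}, and Marzo
and Pridhnani \cite{MP} used it for interpolation on the sphere. We prove
the version we need in full. The projection in Lemma~\ref{lem:lagrange} is
akin to the one in \cite{KMO}, and sums of squares of Lagrange polynomials
were studied on an interval by Fej\'er \cite{Fej}. To our knowledge, what
is new is the passage \eqref{eq:q} from such an $L^2$ estimate to a
certificate for arbitrary signs.

Section~2 collects three textbook facts about spherical harmonics and
formulates the problem. Section~3 contains the $L^2$ estimate. In
Section~4 we construct the certificate and deduce exact recovery.

\section{Spherical Harmonics and Super-Resolution}

We first fix notation and state the standard results on which the proof
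depends.

\subsection{Notation on the Sphere}

Let $\lr{\cdot,\cdot}$ be the Euclidean inner product of $\R^3$, and let
$d(x,y)=\arccos\lr{x,y}$ be the geodesic distance on $\St$. We write
$B_r(x)=\{y\in\St\colon d(x,y)<r\}$ for an open cap, $\Omega$ for the
surface measure and $\nabla$ for the surface gradient. Functions are
real-valued, and $(\cdot,\cdot)$ and $\|\cdot\|_2$ denote the inner product
and the norm of $L^2(\St,\Omega)$. For a set $\X=\{x_1,\dots,x_M\}\subset\St$
of $M\ge1$ points we put
\[
 d(x,\X)=\min_i d(x,x_i),\qquad \rho(\X)=\min_{i\ne j}d(x_i,x_j),
\]
with $\rho(\X)=\infty$ if $M=1$.

\subsection{Spherical Harmonics}\label{sec:harmonics}

Let $\{Y^l_m\colon l\ge0,\ |m|\le l\}$ be an orthonormal basis of
$L^2(\St)$ consisting of real spherical harmonics, so that
$-\Delta Y^l_m=l(l+1)Y^l_m$. Let $\Pi_n(\St)$ be the span of the $Y^l_m$
with $l\le n$, and let $\pP_n$ be the orthogonal projection onto it. We
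refer to \cite{AH} for background on the following facts.

First, $\Pi_n(\St)$ consists of the restrictions to $\St$ of the
polynomials on $\R^3$ of total degree at most $n$. In particular,
\begin{equation}\label{eq:product}
 \lr{\cdot,y}\in\Pi_1(\St),\qquad
 \Pi_m(\St)\cdot\Pi_n(\St)\subset\Pi_{m+n}(\St).
\end{equation}

Second, for a bounded Borel function $g$ on $[-1,1]$, the
\textit{Funk--Hecke formula} states that
\begin{equation}\label{eq:FH}
 \int_{\St}g(\lr{x,y})\,Y^l_m(y)\,\dx\Omega(y)
 =\Bigl(2\pi\int_{-1}^1g(t)P_l(t)\,\dx t\Bigr)Y^l_m(x),
\end{equation}
where $P_l$ is the Legendre polynomial. Thus the integral operator with
kernel $g(\lr{x,y})$ maps $\Pi_n(\St)$ into itself. The case $l=0$ reads
$\int_{\St}g(\lr{x,y})\,\dx\Omega(y)=2\pi\int_{-1}^1g(t)\,\dx t$.

Third, every Lipschitz function $f$ on $\St$ satisfies
\begin{equation}\label{eq:tail}
 \|f-\pP_nf\|_2^2\le\frac{\|\nabla f\|_2^2}{(n+1)(n+2)}.
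\end{equation}
Indeed, Green's formula gives
$\int_{\St}\lr{\nabla f,\nabla Y^l_m}\,\dx\Omega=l(l+1)(f,Y^l_m)$ for all
such $f$. Hence the vector fields $\nabla Y^l_m/\sqrt{l(l+1)}$, $l\ge1$,
are orthonormal, and Bessel's inequality yields
$\sum_{l,m}l(l+1)(f,Y^l_m)^2\le\|\nabla f\|_2^2$. Keeping only the terms
with $l\ge n+1$ gives \eqref{eq:tail}.

\subsection{The Recovery Problem}

For a measure $\mu$ in the space $\M(\St,\R)$ of finite signed Borel
measures, the observed data are
\[
 \pP_N^*\mu=\sum_{l\le N}\sum_{|m|\le l}
 \Bigl(\int_{\St}Y^l_m\,\dx\mu\Bigr)Y^l_m .
\]
We want to show that an atomic measure $\mu^\star$ with separated atoms is
the only solution of
\begin{equation}\label{RP}\tag{RP}
 \min_{\mu\in\M(\St,\R)}\|\mu\|_{\TV}
 \quad\text{subject to}\quad\pP_N^*\mu=\pP_N^*\mu^\star,
\end{equation}
where $\|\mu\|_{\TV}=|\mu|(\St)$. The constraint says that
$\int p\,\dx\mu=\int p\,\dx\mu^\star$ for all $p\in\Pi_N(\St)$.

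\section{Localized Functions}

In place of a rapidly decaying polynomial kernel, we work with functions
that vanish outside a cap. For $0<r\le\pi/2$ and $x\in\St$, define
\begin{equation}\label{eq:phi}
 \varphi_x(y)=C_r\max\{\lr{x,y}-\cos r,\,0\},
\end{equation}
where $C_r>0$ is chosen so that $\|\varphi_x\|_2=1$. By rotation
invariance, $C_r$ does not depend on $x$. The function $\varphi_x$ is
Lipschitz and vanishes outside $B_r(x)$.

\begin{lem}\label{lem:energy}
For every $x\in\St$ we have $\|\nabla\varphi_x\|_2^2\le 6/r^2+1/2$.
\end{lem}

\begin{proof}
The surface gradient of $y\mapsto\lr{x,y}$ is $x-\lr{x,y}y$, whose squared
length is $1-\lr{x,y}^2$. Put $h=1-\cos r=2\sin^2(r/2)$. The case $l=0$ of
\eqref{eq:FH} gives
\[
 \frac{\|\nabla\varphi_x\|_2^2}{\|\varphi_x\|_2^2}
 =\frac{\int_{1-h}^1(1-t^2)\,\dx t}{\int_{1-h}^1(t-1+h)^2\,\dx t}
 =\frac{h^2-h^3/3}{h^3/3}
 =\frac3h-1=\frac32\cot^2\frac r2+\frac12 .
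\]
The claim follows from $0<\cot(r/2)\le2/r$.
\end{proof}

Consequently, a combination of these functions with separated centers has
at least half of its squared norm in low degrees.

\begin{lem}\label{lem:ingham}
Let $n\ge0$ be an integer, let $M\ge2$, and suppose that
$\rho(\X)\ge7/(n+1)$. Take $r=\frac{7}{2(n+1)}$ in \eqref{eq:phi}. Then
\begin{equation}\label{eq:ingham}
 \Bigl\|\sum_{i=1}^Ma_i\,\pP_n\varphi_{x_i}\Bigr\|_2^2
 \ge\frac12\sum_{i=1}^Ma_i^2\qquad\text{for all }a\in\R^M .
\end{equation}
\end{lem}

\begin{proof}
We have $2r\le\rho(\X)\le\pi$, so $r$ is admissible and the caps
$B_r(x_i)$ are pairwise disjoint. Hence $f=\sum_ia_i\varphi_{x_i}$
satisfies $\|f\|_2^2=\sum_ia_i^2$ and, by Lemma~\ref{lem:energy},
\[
 \|\nabla f\|_2^2=\sum_ia_i^2\|\nabla\varphi_{x_i}\|_2^2
 \le\Bigl(\frac{24}{49}(n+1)^2+\frac12\Bigr)\|f\|_2^2
 \le\frac{(n+1)(n+2)}{2}\|f\|_2^2 .
\]
Now \eqref{eq:tail} gives
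$\|\pP_nf\|_2^2=\|f\|_2^2-\|f-\pP_nf\|_2^2\ge\frac12\|f\|_2^2$.
\end{proof}

\section{Construction of the Dual Certificate}

\subsection{Solution of the Lagrange Problem}

We interpolate values only. An orthogonal projection turns
\eqref{eq:ingham} into a bound that holds at every point of the sphere.

\begin{lem}\label{lem:lagrange}
Let $n\ge0$ be an integer and suppose that $\rho(\X)\ge7/(n+1)$. Then
there are $\ell_1,\dots,\ell_M\in\Pi_n(\St)$ such that
\[
 \ell_i(x_j)=\delta_{ij}\qquad\text{and}\qquad
 \sum_{i=1}^M\ell_i(x)^2\le2\quad\text{for all }x\in\St .
\]
\end{lem}

\begin{proof}
If $M=1$, take $\ell_1=1$. Otherwise choose $r$ as in
Lemma~\ref{lem:ingham}. By \eqref{eq:ingham}, the functions
$v_i=\pP_n\varphi_{x_i}$ are linearly independent, so they form a basis of
a subspace $V\subset\Pi_n(\St)$. Let $\pP_V$ be the orthogonal projection
onto $V$, and define the numbers $\ell_i(x)$ by
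\[
 \pP_V\varphi_x=\sum_{i=1}^M\ell_i(x)\,v_i,\qquad x\in\St .
\]
Since $\pP_V=\pP_V\pP_n$, we have $\pP_V\varphi_{x_j}=v_j$, which means
that $\ell_i(x_j)=\delta_{ij}$. Inequality \eqref{eq:ingham} with
$a_i=\ell_i(x)$ gives
\[
 \sum_{i=1}^M\ell_i(x)^2\le2\|\pP_V\varphi_x\|_2^2\le2\|\varphi_x\|_2^2=2 .
\]
Finally, let $w_1,\dots,w_M\in V$ be the dual basis, so that
$(v_j,w_i)=\delta_{ij}$. Then
$\ell_i(x)=(\pP_V\varphi_x,w_i)=(\varphi_x,w_i)$. Here $w_i\in\Pi_n(\St)$
and $\varphi_x(y)$ is a function of $\lr{x,y}$, so $\ell_i\in\Pi_n(\St)$ by
\eqref{eq:FH}.
\end{proof}

\subsection{Bound for the Certificate}

With $s=\sum_i\ell_i^2$, the weighted mean $\sum_iu_i\ell_i^2/s$
interpolates the signs $u_i$ and has modulus at most one wherever it is
defined. To make it a polynomial, we replace $1/s$ by its tangent $2-s$ at
$s=1$. A linear factor in each term then makes the bound strict away from
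$\X$. This leads to the main theorem.

\begin{thm}\label{thm:main}
Let $N\ge1$, and let $\X=\{x_1,\dots,x_M\}\subset\St$ satisfy
$\rho(\X)\ge28/N$. Then for every choice of signs $u_i\in\{-1,1\}$ there is
$q\in\Pi_N(\St)$ such that
\[
\begin{aligned}
 q(x_i)&=u_i, && x_i\in\X,\\
 |q(x)|&<1, && x\in\St\setminus\X .
\end{aligned}
\]
In particular, this holds if $N\ge20$ and $\rho(\X)\ge19.2\pi/N$.
\end{thm}

\begin{proof}
Let $n=\lceil N/4\rceil-1\ge0$. Then $4n+1\le N\le4(n+1)$, and so
$\rho(\X)\ge7/(n+1)$. Take the polynomials $\ell_i$ of
Lemma~\ref{lem:lagrange} and set
\[
 s(x)=\sum_{i=1}^M\ell_i(x)^2,\qquad
 q(x)=\bigl(2-s(x)\bigr)\sum_{i=1}^Mu_i\,\frac{1+\lr{x,x_i}}{2}\,\ell_i(x)^2 .
\]
By \eqref{eq:product}, we have $q\in\Pi_{4n+1}(\St)\subset\Pi_N(\St)$. From
$\ell_i(x_j)=\delta_{ij}$ we get $s(x_j)=1$ and $q(x_j)=u_j$.

Now let $x\notin\X$ and put $\kappa=\frac12(1+\cos d(x,\X))<1$. Each factor
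$\frac12(1+\lr{x,x_i})$ lies in $[0,\kappa]$, and $2-s(x)\ge0$. Therefore
\[
 |q(x)|\le\kappa\,\bigl(2-s(x)\bigr)s(x)
 =\kappa\,\bigl(1-(1-s(x))^2\bigr)\le\kappa<1 .\qedhere
\]
\end{proof}

Exact recovery follows by the usual duality argument \cite{DG,CF}, which we
include for completeness.

\begin{cor}\label{cor:recovery}
Let $N\ge1$ and $\mu^\star\in\M(\St,\R)$. If any two distinct points of the
support of $\mu^\star$ are at distance at least $28/N$, then $\mu^\star$ is
the unique solution of \eqref{RP}.
\end{cor}

\begin{proof}
We may assume $\mu^\star\ne0$. Its support $\X$ is finite because $\St$ is
compact, so $\mu^\star=\sum_{i=1}^Mc_i\delta_{x_i}$ with $c_i\ne0$. Let $q$
be given by Theorem~\ref{thm:main} for $u_i=\operatorname{sign}c_i$. Every
feasible $\mu$ satisfies
\[
 \|\mu^\star\|_{\TV}=\int q\,\dx\mu^\star=\int q\,\dx\mu
 \le\int|q|\,\dx|\mu|\le\|\mu\|_{\TV},
\]
so $\mu^\star$ is a minimizer. If $\mu$ is also a minimizer, then
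$\int(1-|q|)\,\dx|\mu|=0$, and hence $|\mu|(\St\setminus\X)=0$. The
polynomials $\ell_i$ used to build $q$ belong to $\Pi_N(\St)$, so
\[
 \mu(\{x_i\})=\int\ell_i\,\dx\mu=\int\ell_i\,\dx\mu^\star=c_i,
 \qquad i=1,\dots,M.
\]
Thus $\mu=\mu^\star$.
\end{proof}

\begin{rem}
The proof of Theorem~\ref{thm:main} uses only that $|u_i|=1$. For complex
$u_i$ of modulus one, the same formula gives a certificate with complex
coefficients. With the choice $u_i=\overline{c_i}/|c_i|$,
Corollary~\ref{cor:recovery} therefore also holds for complex amplitudes,
the minimum being taken over all complex measures.
\end{rem}

\end{document}
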